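# A Sharp Limit on the Order of Sparse Markov Models Fitted by Convex Clustering and BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sparse Markov Model (SMM) of order $m$ on $d$ letters divides the $p=d^m$ histories into groups with a common transition vector. Majumder, Lahiri and Martin estimate the groups by convex clustering of the empirical transition vectors, tuned by BIC, and prove consistency for fixed $m$. We ask how fast $m$ may grow with the sample size $n$, and whether it matters that the clustered points are ratios of integers. For $d\ge3$ and a uniform stationary distribution, the method is consistent below $p=n^{d/(d+2)}$ and overfits above it, although the true partition stays on the solution path until $p$ is nearly $n$. For a fixed chain fitted with a growing order, the threshold is given by a Perron eigenvalue. The breakdown is caused by exact ties between count vectors. Adding an independent uniform pseudo-count to each cell removes it, and gives consistency whenever every history is observed polynomially often.

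*Keywords:* Convex clustering, BIC, growing order, phase transition, jittering.

## 1 Introduction

Consider a time series $\{X_t\}$ on an alphabet $\Sigma$ of $d$ letters whose next value depends on the past only through the history $Y_t=(X_{t-m+1},\ldots,X_t)$. It is a Sparse Markov Model (SMM) with groups $\mathcal C_1,\ldots,\mathcal C_{k_0}$ if these sets partition $\Sigma^m$ and
$$
\mathbb P(X_{t+1}=a\mid Y_t=j)=R_{\alpha,a}\qquad\text{for all } j\in\mathcal C_\alpha,\ a\in\Sigma. \tag{1.1}
$$
Such a model has only $k_0(d-1)$ probability parameters, however large $m$ is. The difficulty is to find the partition of the $p=d^m$ histories.

SMMs extend the context tree models of Rissanen (1983) and Bühlmann and Wyner (1999). García and González-López (2010) introduced them and showed that minimizing BIC over all partitions is consistent. Bayesian methods were developed by Jääskinen et al. (2014) and Bennett et al. (2023). Majumder, Lahiri and Martin (2022) apply convex clustering to the empirical transition vectors and minimize BIC along the solution path. Both BIC consistency theorems keep $m$ fixed. In practice the order is chosen from the sequence length, and the last paper chooses it so that most histories are well represented. BIC is known to tolerate growing orders for full Markov chains (Csiszár and Shields, 2000) and for context trees (Csiszár and Talata, 2006), but these classes have far fewer models of each dimension. Recently, Majumder, Martin and Lahiri (2026) proved a central limit theorem for chains of growing order, which does not address model selection.

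Convex clustering goes back to Pelckmans et al. (2005), Hocking et al. (2011) and Lindsten et al. (2011). Sun et al. (2021) give conditions for a partition to lie on its path. For equal weights, Chiquet et al. (2017) and Jiang et al. (2020) characterize when points fuse. Nguyen and Mamitsuka (2021) and Dunlap and Mourrat (2024) show that clusters occupy disjoint balls with radii proportional to their sizes. In one dimension, Radchenko and Mukherjee (2017) describe how tiny clusters peel off a large one. Tan and Witten (2015) study an extended BIC numerically. These results do not determine what BIC selects among many noisy points. BIC charges for every cluster, so one must count clusters down to singletons and pairs, at all values of the tuning parameter at once.

In this paper we carry out that count, and find that the answer depends on the discreteness of the data. To see why, suppose that each history is observed about $\mu=n/p$ times. Its $d$ transition counts then take about $\mu^{d/2}$ likely values. If $p$ is much larger than this, many histories have identical counts. Grouping identical histories gives the likelihood of the saturated model at the price of only about $\mu^{d/2}$ clusters, and BIC prefers this partition to the true one. Our main result is that nothing goes wrong earlier. If $\mu_j$ is the expected number of visits to history $j$, the method is consistent as soon as $\sum_j\mu_j^{-d/2}$ is polynomially small. This condition is sharp for uniform stationary distributions and for fixed chains. For DNA with a uniform stationary distribution, it means that about $8^m$ observations are needed. We also show that breaking the ties at random lowers this to about $4^m$.

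Section 2 describes the estimators. Section 3 states the conditions and results, Section 4 gives examples, and Section 5 summarizes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Notation

Let $\Sigma=\{1,\ldots,d\}$ with $d\geq2$. We observe $X_1,\ldots,X_n$ from a stationary chain satisfying (1.1). The order $m$ and the true partition $\mathcal M_0=\{\mathcal C_1,\ldots,\mathcal C_{k_0}\}$ may depend on $n$. Put $p_\alpha=|\mathcal C_\alpha|$, and $\pi_j=R_\alpha$ for $j\in\mathcal C_\alpha$. Let $P$ and $q$ be the transition matrix and stationary distribution of $\{Y_t\}$. The mixing time $t_{\rm mix}$ is the first $t$ with $\max_i\|P^t(i,\cdot)-q\|_{TV}\le1/4$.

Let $N_{j,a}$ count the times $m\le t<n$ with $Y_t=j$ and $X_{t+1}=a$. Put $N_j=\sum_aN_{j,a}$ and $\hat\pi_{j,a}=N_{j,a}/N_j$, with $\hat\pi_j$ uniform if $N_j=0$. For a set $D$ of histories, $N_{D,a}$ and $N_D$ are the sums over $j\in D$, and $\hat R_{D,a}=N_{D,a}/N_D$. Define
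$$
\mu_j=\mathbb E N_j=(n-m)q_j,\qquad \Psi_n(s)=\sum_{j\in\Sigma^m}\mu_j^{-s}.
$$
Norms are Euclidean, and "w.h.p." means with probability tending to one as $n\to\infty$.

### 2.2 Description of the Method

Given points $x_j$ and symmetric weights $w_{ij}\ge0$, convex clustering minimizes
$$
\frac12\sum_j\|x_j-b_j\|^2+\lambda\sum_{i<j}w_{ij}\|b_i-b_j\| \tag{2.1}
$$
over $b_j\in\mathbb R^d$. The minimizer is unique. Let $\mathcal M_\lambda$ be the partition in which $i$ and $j$ share a cluster when $b_i=b_j$.

The *original* method of Majumder, Lahiri and Martin (2022) takes $x_j=\hat\pi_j$. We also study the *jittered* method, which takes
$$
x_{j,a}=\frac{N_{j,a}+U_{j,a}}{\sum_b(N_{j,b}+U_{j,b})},
$$
where the $U_{j,a}$ are independent, uniform on $[0,1]$, and independent of the data. Jittering counts in this way is a familiar device in other problems; see Machado and Santos Silva (2005).

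### 2.3 Selection of the Tuning Parameter

Both methods score a partition $\mathcal M$ using the unperturbed counts:
$$
BIC(\mathcal M)=-2\sum_{D\in\mathcal M}\sum_aN_{D,a}\log\hat R_{D,a}+|\mathcal M|(d-1)\log n .
$$
The estimate $\hat{\mathcal M}$ is any minimizer of $BIC$ over $\{\mathcal M_\lambda:\lambda\in\Lambda\}$. Here $\Lambda$ is either $(0,\infty)$ or a grid $\{\omega^k:k\in\mathbb Z\}$ with fixed $\omega>1$. We call a method *consistent* if $\hat{\mathcal M}=\mathcal M_0$ w.h.p., and say that it *overfits* if $\hat{\mathcal M}$ is a proper refinement of $\mathcal M_0$ w.h.p.

## 3 Conditions and Theoretical Results

### 3.1 Conditions

The following conditions are assumed for all large $n$.

**(A1)** The numbers $d,k_0$ and the distinct vectors $R_1,\ldots,R_{k_0}$ are fixed, and $R_{\alpha,a}\ge r_0>0$. For some $a_0>0$, every group has $p_\alpha\ge a_0p$ and $\sum_{j\in\mathcal C_\alpha}q_j\ge a_0$.

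**(A2)** $t_{\rm mix}=n^{o(1)}$.

**(A3)** $\min_j\mu_j\ge n^\beta$ for some $\beta\in(0,1)$.

**(A4)** $w_{ij}=\mathcal K(x_i-x_j)$ for a fixed even Lipschitz function $\mathcal K:\mathbb R^d\to[0,1]$ with $\mathcal K(0)=1$. If the groups have equal sizes, $w_{ij}$ may also be multiplied by the indicator that one of $x_i,x_j$ is among the $p/k_0-1$ nearest neighbours of the other.

No tree structure is imposed on the partition. Condition (A4) covers equal weights, Gaussian and exponential kernels in any norm, and the nearest-neighbour weights of Majumder, Lahiri and Martin (2022) for balanced designs. Condition (A2) holds automatically in both corollaries below.

We first record two auxiliary results, valid for both methods. Let $\delta=\min_{\alpha\ne\alpha'}\|R_\alpha-R_{\alpha'}\|$, with $\delta=1$ if $k_0=1$.

**Proposition 3.1.** *Assume (A1)–(A4) and fix $0<\tau_0<\delta/4$. W.h.p., $\mathcal M_\lambda$ is a refinement of $\mathcal M_0$ for all $\lambda\le\delta/(4p)$ and a coarsening of $\mathcal M_0$ for all $\lambda\ge\tau_0/p$. In particular, $\mathcal M_\lambda=\mathcal M_0$ for some $\lambda\in\Lambda$ w.h.p.*

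**Proposition 3.2.** *Assume (A1)–(A3) and $m/\log\log n\to\infty$. Then w.h.p. $\mathcal M_0$ does not minimize $BIC$ over all partitions.*

Thus the true partition is always available on the path, and the question is whether BIC selects it. Proposition 3.2 is the familiar gain from cutting a noise cloud in two. It shows that consistency for polynomially large $p$ must come from the restriction to the path.

### 3.2 Main Results

Our first theorem shows that this restriction is very effective.

**Theorem 3.3.** *Assume (A1)–(A4) and $d\ge3$. If $\Psi_n(d/2)\le n^{-\eta}$ for some $\eta>0$, then the original method is consistent.*

The proof shows that the path contains only two kinds of refinements. Either there are order $p$ clusters, or each group consists of one giant cluster and a remainder made up almost entirely of singletons or pairs. In both cases the penalty exceeds the likelihood gain. The path need not be nested. The hypothesis can be examined on data, since $\sum_jN_j^{-d/2}=(1+o(1))\Psi_n(d/2)$ w.h.p. by Lemma A.1.

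The next theorem is the converse.

**Theorem 3.4.** *Assume (A1)–(A4). The original method overfits if, for some $\eta>0$, either*

*(a) $\Psi_n(d/2)\ge n^\eta$ and the $q_j$ take $n^{o(1)}$ distinct values; or*

*(b) $\Psi_n((d+1)/2)\ge n^\eta$.*

This failure occurs although every history is observed at least a power of $n$ times. A perturbation of at most one observation per cell removes it.

**Theorem 3.5.** *Assume (A1)–(A4) and $d\ge3$. Then the jittered method is consistent.*

In two natural settings these theorems give the exact threshold.

**Corollary 3.6.** *Assume (A1), (A4) and $d\ge3$. Suppose that $q$ is uniform and $p=n^{c+o(1)}$ with $0\le c<1$. The original method is consistent if $c<d/(d+2)$ and overfits if $c>d/(d+2)$. The jittered method is consistent for every $c<1$.*

For the second setting, fix a chain of order $m_0\geq1$ with positive transition probabilities $\pi(a\mid v)$, $v\in\Sigma^{m_0}$, and fit it with order $m\ge m_0$. The true partition groups the $m$-tuples by their transition vectors. Form the graph on $\Sigma^{m_0}$ with an edge from $v_1\cdots v_{m_0}$ to $v_2\cdots v_{m_0}a$ for each $a$. Let $\rho$ be the Perron eigenvalue of the matrix with entry $\pi(a\mid v)^{-d/2}$ on this edge. Let $h_*$ be the largest average of $-\log\pi(a\mid v)$ along a cycle.

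**Corollary 3.7.** *In this setting assume (A4), $d\ge3$ and $m/\log n\to c$. Put*
$$
c_{\rm BIC}=\frac{d}{2\log\rho},\qquad c_{\rm path}=\frac1{h_*}.
$$
*Then $c_{\rm BIC}<c_{\rm path}$, and:*

*(a) if $c<c_{\rm BIC}$, the original method is consistent;*

*(b) if $c_{\rm BIC}<c<c_{\rm path}$, it overfits, although $\mathcal M_0$ is on its path w.h.p.;*

*(c) if $c<c_{\rm path}$, the jittered method is consistent;*

*(d) if $c>c_{\rm path}$, then w.h.p. some history is never observed.*

## 4 Examples

### 4.1 Noisy Shift Registers

Let
$$
X_{t+1}=X_{t-m+1}+f(X_{t-m+2},\ldots,X_t)+e_{t+1}\pmod d,
$$
where $f$ is arbitrary and the $e_t$ are independent with a fixed positive law whose $d$ translates are distinct. This is an SMM of order exactly $m$, with $d$ equal groups and a uniform stationary distribution. For $d=4$, Corollary 3.6 shows that the original method needs $n=8^{m+o(m)}$ observations for every $f$. The jittered method needs $n=4^{m+o(m)}$.

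### 4.2 A Well-Separated Design

In the second simulation design of Majumder, Lahiri and Martin (2022), each transition vector is a permutation of $(0.7,0.1,0.1,0.1)$. Every row of the matrix in Corollary 3.7 has the same sum, so $\rho=0.7^{-2}+300$ for any assignment of histories to groups. When this chain is fitted with a growing order, the threshold for the original method is $n\approx\rho^{m/2}\approx17.4^m$. Since $h_*\le\log10$, the threshold for the jittered method is at most $10^{m+o(m)}$.

## 5 Summary

Minimizing BIC along the convex clustering path is consistent for polynomially many histories, a range in which minimizing it over all partitions fails. Its limit is set by ties between count vectors, and random pseudo-counts remove that limit.

The results are asymptotic and determine exponents only. For binary alphabets we have proved only the failure statement. For stationary distributions with many distinct values, a gap remains between Theorem 3.3 and Theorem 3.4(b). Nearest-neighbour weights other than those in (A4) are not covered.

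## Appendix A: Proofs

By decreasing $\beta$ and $\eta$, we may assume $\eta=\beta$. Condition (A3) gives $p\le n^{1-\beta}$ and $q_j\ge1/n$. Put
$$
T=t_{\rm mix}\lceil2\log_2n\rceil,\quad \ell=2T\log n,\quad \theta=n^{-\beta/15},\quad \sigma_j=\mu_j^{-1/2},\quad \xi_j=x_j-\pi_j,\quad \tau=\lambda p .
$$
Then $\ell=n^{o(1)}$. The total variation distance after $kt_{\rm mix}$ steps is at most $2^{-k}$, so
$$
|P^t(i,j)/q_j-1|\le1/n\qquad(t\ge T). \tag{A.1}
$$
Throughout, $n$ is large, $c,C$ are positive constants that may change, and estimates are uniform over histories. A probability is *negligible* if it is $O(n^{-K})$ for every $K$.

### A.1 Approximation by Independent Vectors

Following Billingsley (1961), attach to each history $j$ an independent i.i.d. sequence of letters with law $\pi_j$, and use its $k$th term after the $k$th visit to $j$. Let $S_j(k)$ be the count vector of the first $k$ terms minus $k\pi_j$. The vectors
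$$
W_j=S_j(\lceil\mu_j\rceil)\big/\sqrt{\lceil\mu_j\rceil}
$$
are independent.

**Lemma A.1.** *There is an event $E$ with negligible complement on which, for all $j$ and $a$,*
$$
|N_j-\mu_j|\le\ell\sqrt{\mu_j},\qquad |N_{j,a}-\mu_j\pi_{j,a}|\le\ell\sqrt{\mu_j}, \tag{A.2}
$$
$$
\|\xi_j\|\le\ell\sigma_j,\qquad \|\xi_j-\sigma_jW_j\|\le\theta^3\sigma_j . \tag{A.3}
$$
*The bounds (A.3) hold for both methods.*

*Proof.* Split time into residue classes modulo $T$. By (A.1), the number of visits to $j$ in one class lies stochastically between binomial variables with success probabilities $q_j(1\pm1/n)$. Bernstein's inequality in each class gives $|N_j-\mu_j|\le T\sqrt{\mu_j}\log n$ outside a negligible event. Hoeffding's inequality gives $\|S_j(k)-S_j(k')\|\le|k-k'|^{1/2}\log n$ for all $j$ and all $0\le k,k'\le n$, again outside a negligible event. This proves (A.2).

Since $\hat\pi_j-\pi_j=S_j(N_j)/N_j$, we also get $\|\hat\pi_j-\pi_j\|\le2\sigma_j\log n$ and $\|\hat\pi_j-\pi_j-\sigma_jW_j\|\le n^{o(1)}\mu_j^{-3/4}$. Jittering moves the point by $O(1/\mu_j)$. Finally, $\mu_j^{-1/4}\le n^{-\beta/4}$ and $\theta^3=n^{-\beta/5}$. ∎

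Let $v_\alpha$ be the largest eigenvalue of $\mathrm{diag}(R_\alpha)-R_\alpha R_\alpha^T$.

**Lemma A.2.** *Let $j\in\mathcal C_\alpha$ and fix $K>0$.*

*(a) $\mathbb P(W_{j,1}>K)\ge c(K)>0$.*

*(b) Uniformly for $0\le t\le K\sqrt{\log n}$,*
$$
\mathbb P(\|W_j\|>t)=n^{o(1)}e^{-t^2/(2v_\alpha)},\qquad \mathbb P\Big(\sum_aW_{j,a}^2/\pi_{j,a}>t^2\Big)\le n^{o(1)}e^{-t^2/2}.
$$

*(c) If $d\ge3$ and $\theta^3\le u\le1/4$, then $\mathbb P(\|W_j-y\|\le u\|y\|+3u)\le C_0u^2$ for every $y$ whose coordinates sum to zero.*

*Proof.* We use two standard facts about a standardized sum of $k$ i.i.d. bounded variables. In any fixed dimension, the normal approximation has error $O(k^{-1/2})$ uniformly over convex sets (Bentkus, 2003). In dimension one, the ratio of its upper tail at $t$ to the normal tail tends to one uniformly for $0\le t=o(k^{1/6})$ (Cramér's theorem; Petrov, 1975, Chapter VIII).

The first fact gives (a). For (c), the limiting Gaussian is nondegenerate on a space of dimension $d-1\ge2$. It gives the ball a probability of at most
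$$
Cu^{d-1}(\|y\|+3)^{d-1}e^{-c(3\|y\|/4-1)_+^2}\le Cu^2,
$$
and the approximation error is $O(n^{-\beta/2})=O(u^2)$.

For the lower bound in (b), apply the second fact along a leading eigenvector. For the upper bound, apply it along a finite net of directions and let the net become arbitrarily fine. The same argument applies to $(W_{j,a}/\sqrt{\pi_{j,a}})_a$, whose covariance matrix is an orthogonal projection. ∎

For nonempty $D\subset\mathcal C_\alpha$, define
$$
G(D)=2N_D\,\mathrm{KL}(\hat R_D\|R_\alpha),\qquad V(D)=\sum_{j\in D}N_j(\hat\pi_j-R_\alpha),
$$
and write $G_j=G(\{j\})$. Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and convexity give
$$
\frac{\|V(D)\|^2}{N_D}\le G(D)\le\frac{2\|V(D)\|^2}{r_0N_D},\qquad G(D)\le\sum_{j\in D}G_j . \tag{A.4}
$$
If $\mathcal M$ refines $\mathcal M_0$, then
$$
BIC(\mathcal M)-BIC(\mathcal M_0)=(|\mathcal M|-k_0)(d-1)\log n-\sum_{D\in\mathcal M}G(D)+\sum_\alpha G(\mathcal C_\alpha). \tag{A.5}
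$$

**Lemma A.3.** *W.h.p. the following hold.*

*(a) $\sum_\alpha G(\mathcal C_\alpha)\le\log\log n$.*

*(b) $\sum_jG_j+\sum_j\mu_j\|\xi_j\|^2\le C(p+\log\log n)$.*

*(c) $\max_jG_j\le2\log p+(\beta/10)\log n$.*

*(d) Every proper coarsening of $\mathcal M_0$ has larger $BIC$ than $\mathcal M_0$.*

*Proof.* The vector $V(\mathcal C_\alpha)$ is a martingale sum with second moment at most $n$, and $N_{\mathcal C_\alpha}\ge a_0n/2$ on $E$. This gives (a). It also gives $\hat R_{\mathcal C_\alpha}\to R_\alpha$ in probability. By Pinsker's inequality, merging groups then lowers the log-likelihood by at least $cn$, which proves (d).

On $E$, a Taylor expansion gives $G_j=\sum_aW_{j,a}^2/\pi_{j,a}+o(1)$. Now (c) follows from Lemma A.2(b) and a union bound. Part (b) follows from Chebyshev's inequality, since $\sum_j\|W_j\|^2$ has mean at most $p$ and variance at most $Cp$. ∎

### A.2 Geometry of the Path

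Work on $E$, and put $w_{ii}=1$. Each group has diameter $o(1)$, and different groups are at distance at least $\delta-o(1)$. So the nearest-neighbour indicator in (A4) is the indicator of a common group. With $L$ the Lipschitz constant of $\mathcal K$, it follows that
$$
|w_{il}-w_{jl}|\le L\|x_i-x_j\|\qquad\text{for } i,j\text{ in one group and all } l. \tag{A.6}
$$
In particular, weights within a group are $1-o(1)$. The next lemma adapts to such weights the fusion criterion of Chiquet et al. (2017) and Jiang et al. (2020), and the bounding balls of Nguyen and Mamitsuka (2021). Diameters refer to the points $x_j$.

**Lemma A.4.** *On $E$ the following hold for all $\lambda>0$.*

*(a) Every cluster has diameter at most $2\tau$.*

*(b) A set $S\subset\mathcal C_\alpha$ with $(1+L\tau)\operatorname{diam}S<\lambda|S|/2$ lies in one cluster.*

*(c) If $L\tau\le1/2$, every cluster $D\subset\mathcal C_\alpha$ has diameter at most $4\lambda|D|$.*

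*(d) Fix $0<\epsilon\le1/2$ and let $L\tau\le\epsilon$. Suppose a cluster $D\subset\mathcal C_\alpha$ contains a nonempty set $S$ with $|S|\ge p_\alpha-\epsilon p$ and $\|\xi_i\|\le\epsilon\tau$ for $i\in S$. Then $\|\xi_j\|\le\lambda p_\alpha+10\epsilon\tau$ for $j\in D$, and $\|\xi_j\|\ge\lambda p_\alpha-10\epsilon\tau$ for $j\in\mathcal C_\alpha\setminus D$.*

*Proof.* The optimality conditions for (2.1) are
$$
x_i-b_i=\lambda\sum_lw_{il}z_{il},
$$
where $z_{il}=-z_{li}$ is a subgradient of the norm at $b_i-b_l$. Hence $\|x_i-b_i\|\le\tau$, which gives (a). By monotonicity of subgradients,
$$
\langle z_{il}-z_{jl},b_i-b_j\rangle\ge0. \tag{A.7}
$$
We shall use the identity $w_{il}z_{il}-w_{jl}z_{jl}=w_{il}(z_{il}-z_{jl})+(w_{il}-w_{jl})z_{jl}$.

(b) Put $f_i=\sum_{l\in S}w_{il}z_{il}$. For $i,j\in S$, subtract the two optimality conditions and take the inner product with $b_i-b_j$. Applying (A.6) and (A.7) to the terms $l\notin S$ gives
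$$
(1+L\tau)\operatorname{diam}S\,\|b_i-b_j\|\ge\lambda\langle f_i-f_j,b_i-b_j\rangle .
$$
Sum over $i,j\in S$. Since $\sum_{i\in S}f_i=0$, the right side sums to $\lambda|S|\sum_{i,j\in S}w_{ij}\|b_i-b_j\|$. As $w_{ij}\ge1/2$, all $b_i$ with $i\in S$ are equal.

(c) For $i,j\in D$ and $l\notin D$ we have $z_{il}=z_{jl}$. Thus $\|x_i-x_j\|\le2\lambda|D|+L\tau\|x_i-x_j\|$.

(d) Let $\bar x$ be the mean of $x_i$ over $S$, and let $b_D$ be the common solution on $D$. Subtracting the average optimality condition over $S$ from that for $j$ gives
$$
x_j-\bar x=b_j-b_D+\lambda\sum_{l\in S}w_{jl}z_{jl}+\frac\lambda{|S|}\sum_{i\in S}\sum_{l\notin S}w_{jl}(z_{jl}-z_{il})+e_j,
$$
where $\|e_j\|\le\epsilon(\|\xi_j\|+\epsilon\tau)$ by (A.6). If $j\in D$, only $l\in D\setminus S$ contribute to the double sum, so
$$
\|\xi_j\|-\epsilon\tau\le\lambda p_\alpha+2\epsilon\tau+\|e_j\|.
$$
If $j\notin D$, take the inner product with the unit vector along $b_j-b_D$ and use (A.7). This gives
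$$
\|\xi_j\|+\epsilon\tau\ge(1-\epsilon)\lambda|S|-\|e_j\|.
$$
Rearranging proves both claims. ∎

### A.3 Proofs of Propositions 3.1 and 3.2

If $\tau\le\delta/4$, Lemma A.4(a) shows that no cluster meets two groups. If $\tau\ge\tau_0$, then $(1+L\tau)\operatorname{diam}\mathcal C_\alpha<a_0\tau/2$, so each group lies in one cluster by Lemma A.4(b). Taking $\tau_0<\delta/(4\omega)$ covers the grid. This proves Proposition 3.1.

For Proposition 3.2, let $D=\{j\in\mathcal C_1:W_{j,1}>2\}$. On $E$, $\|V(D)\|\ge\frac12\sum_{j\in D}\sqrt{\mu_j}$. The sum has variance at most $n$. Since $q_j\le(1-r_0)^m$, its mean is at least $c\sqrt n(1-r_0)^{-m/2}$. By (A.4), w.h.p. $G(D)\ge c(1-r_0)^{-m}\gg\log n$. By Lemma A.3(a) and (A.5), $D\neq\mathcal C_1$ and splitting off $D$ lowers $BIC$. ∎

### A.4 Proof of Theorem 3.4

Let $s=d/2$ in case (a) and $s=(d+1)/2$ in case (b). On $E$, for every $y\ge n^\beta$,
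$$
\#\{\hat\pi_j:\mu_j\le y\}\le n^{o(1)}y^s, \tag{A.8}
$$
where the left side counts distinct points. In case (a), (A.2) leaves at most $(3\ell\sqrt y)^d$ count vectors for each group and each value of $\mu_j$. In case (b), it leaves at most $(5\ell\sqrt y)^{d-1}$ for each group and each value of $N_j\le2y$.

Put $\nu(y)=\#\{j:\mu_j\le y\}$. Splitting $\Psi_n(s)$ into $O(\log n)$ dyadic ranges of $\mu_j$ yields $y\ge n^\beta$ with $\nu(y)\ge n^{\beta/2}y^s$. Let $\gamma=\beta/(60d)$. Set $y_0=y$ if $\nu(yn^{6\gamma})<a_0p/2$, and $y_0=yn^{6\gamma}$ otherwise. Put $y_1=y_0n^{6\gamma}$, and choose $\lambda\in\Lambda$ with $\tau\asymp y_0^{-1/2}n^{-\gamma}$. Then $\mathcal M_\lambda$ refines $\mathcal M_0$ on $E$.

We first count its clusters. Equal points share a cluster by Lemma A.4(b). By (A.8), the histories with $\mu_j\le y_1$ therefore meet at most $n^{o(1)}y_1^s\le n^{-\gamma}\nu(y_0)$ clusters.

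Now let $S=\{j\in\mathcal C_\alpha:\mu_j>y_1\}$. Its diameter is at most $2\ell y_1^{-1/2}=\tau n^{-2\gamma+o(1)}$. If $|S|>pn^{-\gamma}$, it lies in one cluster by Lemma A.4(b). Otherwise $\nu(y_1)\ge a_0p/2$. This rules out the choice $y_0=y$, so $\nu(y_0)\ge a_0p/2$ and $|S|\le Cn^{-\gamma}\nu(y_0)$. Altogether,
$$
|\mathcal M_\lambda|\le Cn^{-\gamma}\nu(y_0).
$$

Next we bound the likelihood gain. For a cluster $D$, the vector $\hat R_D$ is within $2\tau$ of each $x_j$, $j\in D$. By (A.4),
$$
\sum_{D\in\mathcal M_\lambda}G(D)\ge\sum_jN_j(\|\xi_j\|-2\tau)_+^2 .
$$
Each $j$ with $\mu_j\le y_0$ and $\|W_j\|>2$ contributes at least $1/2$. By Lemma A.2(a) and independence, there are w.h.p. at least $c\nu(y_0)$ such $j$. Now (A.5) and Lemma A.3(a) give $BIC(\mathcal M_\lambda)<BIC(\mathcal M_0)$. By Proposition 3.1 and Lemma A.3(d), $\hat{\mathcal M}$ is a proper refinement w.h.p. ∎

### A.5 Anti-concentration of the Counts

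In Sections A.5–A.7 we assume $d\ge3$. Lemma A.1 is too coarse to detect ties, so we need a description of the counts at the scale of single observations. We obtain it by extracting fair coins, as in the Bernoulli part method of Davis and McDonald (1995).

Suppose in this subsection that $p>\theta^{-3}$. Then $m\ge c\log n$ and $T(1-r_0)^m\to0$.

We claim that, from any state, the chain avoids a given history $i$ at times $1,\ldots,T$ with probability at least a constant $c_1>0$. To see this, modify the chain by drawing each of its first $K$ letters conditionally on its being different from the last letter of $i$. The modified chain avoids $i$ at times $1,\ldots,K$. Since $d\ge3$, every letter still has conditional probability at most $1-r_0$ at every step. So the modified chain visits $i$ by time $T$ with probability at most
$$
\sum_{t=K+1}^T(1-r_0)^{\min(t,m)}\le\tfrac12
$$
for a large constant $K$. The true law is at least $r_0^K$ times the modified law, so we may take $c_1=r_0^K/2$.

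Put $c_2=c_1^2r_0/2$. For $i\ne j$, say that $i$ is *linked* to $j$ if $i$ is a constant word or
$$
\mathbb P(Y_T=i,\ Y_t=j\text{ for some }0\le t\le2T)>c_2q_i .
$$
Summing over $i$ gives
$$
\sum_{i\text{ nonconstant, linked to }j}q_i\le(2T+1)q_j/c_2 . \tag{A.9}
$$

**Lemma A.5.** *Let $p>\theta^{-3}$ and $J=\lfloor\mu_i/\ell^3\rfloor$. Suppose either*

*(a) $j\ne i$, $i$ is not linked to $j$, and $\Sigma'=\Sigma$; or*

*(b) $j=i$, and $\Sigma'$ consists of one letter different from the last letter of $i$.*

*On an enlarged probability space there is a $\sigma$-field $\mathcal G$ with the following property, outside a negligible event of $\mathcal G$. Given $\mathcal G$, the counts $N_{i,a}$, $a\in\Sigma'$, are constants plus independent $\mathrm{Bin}(J,1/2)$ variables $B_a$, and all other transition counts of $i$ and $j$ are constants.*

*Proof.* Cut the sample into blocks of $2T$ transitions, labelled cyclically by the letters. The *contribution* of a block is the vector it adds to the transition counts of $i$ and $j$. Given the states at all block ends, the contributions are independent.

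Consider a block with label $a\in\Sigma'$, and index its times by $0,\ldots,2T$. Let $H_a$ be the event that $Y_T=i$, the next letter is $a$, and there is no other visit to $\{i,j\}$ in the block. On $H_a$ the contribution is the unit vector $e_{i,a}$. By stationarity,
$$
\mathbb P(Y_T=i,\ Y_t\ne i\text{ for }0\le t<T)=\mathbb P(Y_0=i,\ Y_t\ne i\text{ for }0<t\le T)\ge c_1q_i .
$$
The letter $a$ then occurs with probability at least $r_0$, and it leads to a state other than $i$. From there $i$ is avoided with probability at least $c_1$. In case (a), excluding visits to $j$ costs at most $c_2q_i$. Hence $\mathbb P(H_a)\ge c_2q_i$.

By (A.1), $\mathbb P(H_a\mid Y_0,Y_{2T})\le\mathbb P(Y_T=i\mid Y_0,Y_{2T})\le2q_i$. So this conditional probability is at least $c_2q_i/2$ with probability at least $c_2/4$. Also, the contribution is nonzero with probability at most $4T(1-r_0)^m=o(1)$. Call the block *good* if, given its end states, each of the contributions $0$ and $e_{i,a}$ has probability at least $c_2q_i/2$. A block is then good with probability at least $c_2/4-o(1)$.

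Given all end states, we can generate the contributions as follows. Flag each good block independently with probability $c_2q_i$. In a flagged block, choose between $0$ and $e_{i,a}$ by a fair coin. In the other blocks, use the residual law.

Blocks with the same label are at least $2T$ apart. By (A.1), the number of flagged blocks with label $a$ therefore dominates a binomial variable with mean at least $c\mu_i/T\ge2J$. It is below $J$ with negligible probability. Let $\mathcal G$ be generated by the end states, the flags and all contributions, including that of the final incomplete block, except those of the first $J$ flagged blocks for each label in $\Sigma'$. ∎

### A.6 Few Histories Lie in Small Clusters

Let $A=8/a_0$ and $\kappa=\min\{1/4,1/(4eC_0A)\}$. Call a set $D\subset\mathcal C_\alpha$ with $|D|\ge2$ *tight* if
$$
\operatorname{diam}D\le\min\{A|D|/p,\ \kappa\}\cdot\min_{j\in D}\|\xi_j\| .
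$$
This notion does not involve $\lambda$. In Section A.7, all nonsingleton clusters far from $R_\alpha$ will be shown to be tight.

**Lemma A.6.** *If $p\to\infty$, then w.h.p. every tight set has at most $\max(2,\theta^3p)$ elements.*

*Proof.* Let $D$ be tight with size $s>\max(2,\theta^3p)$. Put $u=\min(As/p,\kappa)\ge\theta^3$, and choose $j\in D$ with the smallest $\sigma_j$. On $E$, every other $i\in D$ satisfies
$$
\|W_i-y_i\|\le u\|y_i\|+3u,\qquad y_i=(\sigma_j/\sigma_i)W_j .
$$
For fixed $j$ and given $W_j$, these events are independent over $i$, with probabilities at most $C_0u^2$. The probability that $s-1$ of them occur is at most
$$
\Big(\frac{epC_0u^2}{s-1}\Big)^{s-1}\le(2eC_0Au)^{s-1}\le C(s/p)^2\,2^{-s}.
$$
The sum over $j$ and $s\ge3$ is $O(1/p)$. ∎

Let $\mathcal T_\alpha(r)$ be the largest total size of a family of disjoint tight subsets of $\{j\in\mathcal C_\alpha:\|\xi_j\|\ge r\}$. Define $\zeta>0$ by $(1+\zeta)^4=1+\beta/120$. The following lemma is the key estimate.

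**Lemma A.7.** *Let $p\to\infty$ and $p>\theta^{-3}$. Suppose that the points are jittered or that $\Psi_n(d/2)\le n^{-\beta}$. Then w.h.p., for all $\alpha$ and all $r\ge1/n$,*
$$
\mathcal T_\alpha(r)\le\theta^{1/4}\,\#\{j\in\mathcal C_\alpha:\|\xi_j\|>(1+\zeta)r\}.
$$

*Proof.* Fix $\alpha$ and $r$. All histories below belong to $\mathcal C_\alpha$. Put
$$
g_j(r)=e^{-\mu_jr^2/(2v_\alpha)},\qquad \tilde g_j=g_j(r)+n^{-2},\qquad F(r)=\sum_jg_j(r).
$$
Lemmas A.1 and A.2(b) give
$$
\mathbb P(\|\xi_j\|\ge r-\sigma_j)+\mathbb P(\sigma_j\|W_j\|\ge r-\sigma_j)\le n^{o(1)}\tilde g_j . \tag{A.10}
$$
Call a real number $y$ *resonant* for $j$ if $\operatorname{dist}(hy,\mathbb Z)\le\theta\sigma_j$ for some integer $1\le h\le\theta/\sigma_j$. Call $j$ *irregular* if $\|\xi_j\|\le\theta\sigma_j$ or, for the original method only, if $\hat\pi_{j,1}$ is resonant for $j$. Otherwise $j$ is *regular*.

*Step 1: irregular histories.* We show that
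$$
\mathbb P(E,\ j\text{ irregular},\ \|\xi_j\|\ge r)\le n^{o(1)}\theta\tilde g_j . \tag{A.11}
$$
The event $r\le\|\xi_j\|\le\theta\sigma_j$ is possible only when $g_j(r)\ge c$. On $E$ it implies $\|W_j\|\le2\theta$, which has probability at most $C_0\theta^2$.

For resonance, apply Lemma A.5(b). Given $\mathcal G$, the vector $\hat\pi_j$ is a function of a single binomial variable $B_a$. Let $I$ be the set of integers within $\sqrt J\log n$ of $J/2$. Then $|I|=o(\sqrt{\mu_j})$, and $\mathbb P(B_a\notin I\mid\mathcal G)$ is negligible. Let $Q\in\mathcal G$ be the event that the representation in Lemma A.5 holds and that some value in $I$ gives both (A.2) for $j$ and $\|\xi_j\|\ge r$.

On $Q$, a unit step in $I$ moves $\hat\pi_j$ by at most $C/\mu_j$. It moves $\hat\pi_{j,1}$ in a fixed direction by at least $c/\mu_j$. So every value in $I$ gives $\|\xi_j\|\ge r-\sigma_j$, and (A.10) yields $\mathbb P(Q)\le n^{o(1)}\tilde g_j$. Moreover, the values of $\hat\pi_{j,1}$ lie in an interval of length $\sigma_j$.

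Put $H=\theta\sqrt{\mu_j}$. A resonant number is within $\theta\sigma_j/h$ of a reduced fraction with denominator $h\le H$. Reduced fractions with denominators in $[k,2k)$ are at least $1/(4k^2)$ apart. So at most $1+12\sigma_jk^2$ of them lie within $\sigma_j$ of our interval. Each accounts for at most $CH/k$ values in $I$. Summing over powers of two $k\le H$, at most $C(H+\sigma_jH^2)\le CH$ values in $I$ are resonant. Each has conditional probability at most $J^{-1/2}$, and $HJ^{-1/2}=n^{o(1)}\theta$. This proves (A.11).

*Step 2: close pairs.* Let $0<u\le4A\theta^3$. Let $E_{ij}(u)$ be the event that $E$ holds, $i$ and $j$ are regular, $\|\xi_j\|\ge r$, and $\|x_i-x_j\|\le u\|\xi_j\|$. We show that
$$
\sum_{i\ne j}\mathbb P(E_{ij}(u))\le n^{o(1)}\theta(1+pu)\tilde g_j . \tag{A.12}
$$
On $E_{ij}(u)$, the norms of $\xi_i$ and $\xi_j$ agree within a factor of two. Hence
$$
\|x_i-x_j\|\le\Delta:=2u\ell\sigma_i,\qquad \theta/(2\ell)\le\sigma_i/\sigma_j\le2\ell/\theta . \tag{A.13}
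$$

First consider histories $i$ linked to $j$. By (A.9), at most $n^{o(1)}\theta^{-2}$ of them satisfy the second part of (A.13). For each, $E_{ij}(u)$ implies
$$
\|W_i-(\sigma_j/\sigma_i)W_j\|\le n^{o(1)}\theta^2,\qquad \sigma_j\|W_j\|\ge r-\sigma_j .
$$
By independence, Lemma A.2(c) and (A.10), this has probability at most $n^{o(1)}\theta^4\tilde g_j$. The linked histories therefore contribute at most $n^{o(1)}\theta^2\tilde g_j$.

Now let $i$ be unlinked, write $\mu=\mu_i$, and apply Lemma A.5(a). For the jittered method, also condition on the pseudo-counts of $j$. Then $x_j$ is fixed, and each value of the count vector of $i$ has conditional probability at most $J^{-d/2}=n^{o(1)}\mu^{-d/2}$.

For the original method, we count the vectors $(k_1,\ldots,k_d)$, with sum $N$, that are compatible with $E_{ij}(u)$. Split the range $|N-\mu|\le\ell\sqrt\mu$ into at most $3\ell/\theta$ intervals of length $\theta\sqrt\mu$. Take distinct compatible pairs $(k_1,N)$ and $(k_1',N')$ with $N,N'$ in one interval. Since $k_1/N$ is not resonant for $i$,
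$$
N'\Big|\frac{k_1'}{N'}-\frac{k_1}N\Big|=\Big|k_1'-k_1-(N'-N)\frac{k_1}N\Big|\ge\theta\mu^{-1/2}.
$$
This also holds when $N=N'$. Thus each interval contains at most $1+4\Delta\mu^{3/2}/\theta$ compatible pairs. Given $N$, each of $k_2,\ldots,k_{d-1}$ has at most $1+4\Delta\mu$ compatible values. The conditional probability of a compatible vector is therefore at most
$$
n^{o(1)}\theta^{-2}(\mu^{-1}+u)(\mu^{-1/2}+u)^{d-2}\le n^{o(1)}\theta^{-2}\big(\mu^{-d/2}+u\theta^3\big),
$$
where we used $d\ge3$ and $\mu^{-1/2}\le\theta^3$. Since $\Psi_n(d/2)\le\theta^3$, the sum over $i$ is at most $n^{o(1)}\theta(1+pu)$. This is the only use of the hypothesis on $\Psi_n$.

For the jittered method, $(N_{i,a}+U_{i,a})_a$ has conditional density at most $n^{o(1)}\mu^{-d/2}$. The compatible vectors fill a volume of at most $C\ell\sqrt\mu(\Delta\mu)^{d-1}$. The conditional probability is at most $n^{o(1)}u^{d-1}\le n^{o(1)}u\theta^3$, with no term $\mu^{-d/2}$.

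In both cases, multiplying by $\mathbb P(\|\xi_j\|\ge r)$ and adding the negligible terms proves (A.12).

*Step 3: tight sets.* Let $E'$ be the intersection of $E$ with the event of Lemma A.6. On $E'$, consider a tight set of size $s\le2\theta^3p$ contained in $\{j:\|\xi_j\|\ge r\}$. If more than half its members are regular, then each regular member has more than $s/4$ regular companions. Let $s'$ be the power of two in $[s,2s)$. For each regular member $j$, at least $s'/8$ of the events $E_{ij}(As'/p)$ occur.

Call $j$ *crowded* if this last statement holds for some power of two $2\le s'\le4\theta^3p$. By Markov's inequality and (A.12), $j$ is crowded with probability at most $n^{o(1)}\theta\tilde g_j$. At least half the members of each tight set are irregular or crowded. With (A.11), we obtain
$$
\mathbb E[\mathcal T_\alpha(r)\mathbf 1_{E'}]\le n^{o(1)}\theta(F(r)+1).
$$

*Step 4: all radii at once.* Apply Markov's inequality at the $O(\log n)$ radii $r=(1+\zeta)^k/n\le2$, $k\ge0$. W.h.p., $\mathcal T_\alpha(r)<\theta^{1/2}(F(r)+1)$ at all of them. In particular, $\mathcal T_\alpha(r)=0$ if $F(r)+1\le\theta^{-1/2}$.

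At each remaining radius, put $r'=(1+\zeta)^2r$. The histories with $g_j(r)\ge1/n$ contribute at least $F(r)-1$ to $F(r)$, and they satisfy
$$
g_j(r')=g_j(r)^{1+\beta/120}\ge\theta^{1/8}g_j(r).
$$
By Lemma A.2(b), the independent events $\{\|W_j\|>r'/\sigma_j+1\}$ have total probability at least
$$
n^{-o(1)}\theta^{1/8}(F(r)-1)\ge2\theta^{1/4}(F(r)+1)\ge2\theta^{-1/4}.
$$
By Chernoff's bound and (A.3), outside a negligible event at least $\theta^{1/4}(F(r)+1)$ histories have $\|\xi_j\|>r'$. Thus
$$
\mathcal T_\alpha(r)\le\theta^{1/4}\#\{j:\|\xi_j\|>(1+\zeta)^2r\}
$$
at all the chosen radii. Monotonicity in $r$, and $\mathcal T_\alpha(r)=0$ for $r\geq2$, complete the proof. ∎

### A.7 Proofs of Theorems 3.3 and 3.5

Fix $0<\epsilon\le\min(a_0/40,\kappa/A)$ so small that $\epsilon'=10\epsilon/a_0$ satisfies $1+\epsilon'\le(1+\zeta)(1-\epsilon')$. Fix $0<\tau_0<\delta/4$ with $L\tau_0\le\epsilon$. By Proposition 3.1, Lemma A.3(d), (A.5) and $d\ge3$, it suffices to show that w.h.p.
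$$
\sum_{D\in\mathcal M_\lambda}G(D)<2k\log n\quad\text{whenever }\tau\le\tau_0\text{ and }k:=|\mathcal M_\lambda|-k_0\ge1. \tag{A.14}
$$

If $p\le\sqrt{\log n}$, this follows from (A.4) and Lemma A.3(b). Passing to subsequences, we may therefore assume that $p>\sqrt{\log n}$, and that either $p\le\theta^{-3}$ for all $n$ or $p>\theta^{-3}$ for all $n$. Work on $E$ and on the events of Lemmas A.3 and A.6, and of Lemma A.7 when it applies. None of them depends on $\lambda$.

Let $\sigma_*$ be the $\lceil\epsilon p/2\rceil$th largest $\sigma_j$. At least $p/2$ histories have $\mu_j\ge\sigma_*^{-2}$, so $p\sigma_*^{-2}\le2n$. Let $K\geq1$ be a large constant, to be chosen in Case 2.

*Case 1: $\tau<K\sigma_*$.* By Lemma A.2(a) and independence, w.h.p. at least $cp$ histories satisfy $\|\xi_j\|\ge(2+4/\kappa)K\sigma_*$. Consider a cluster containing one of them. By Lemma A.4(a), all its members satisfy
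$$
\|\xi_i\|\ge4K\sigma_*/\kappa\ge\max(4\tau/\kappa,1/n).
$$
By Lemma A.4(c), it is a singleton or a tight set. If $p\le\theta^{-3}$, tight sets have two elements. If $p>\theta^{-3}$, these tight clusters contain at most $\theta^{1/4}p$ histories in total. In either case $k\ge cp/3$. The left side of (A.14) is at most $\sum_jG_j\le Cp$, so (A.14) holds.

*Case 2: $K\sigma_*\le\tau\le\tau_0$.* In this case the constants $C$ do not depend on $K$. By Lemma A.3(b), for large $K$,
$$
\#\{j:\|\xi_j\|>\epsilon\tau\}\le\frac{\epsilon p}2+\frac{Cp}{\epsilon^2K^2}\le\epsilon p .
$$
By Lemma A.4(b), the set $\{j\in\mathcal C_\alpha:\|\xi_j\|\le\epsilon\tau\}$ lies in one cluster $D_\alpha$. Put $O_\alpha=\mathcal C_\alpha\setminus D_\alpha$, $O=\bigcup_\alpha O_\alpha$, and $r_\alpha=(1-\epsilon')\lambda p_\alpha$. Then $r_\alpha\ge a_0\tau/2\ge1/n$, and Lemma A.4(d) gives
$$
\{j\in\mathcal C_\alpha:\|\xi_j\|>(1+\zeta)r_\alpha\}\subset O_\alpha\subset\{j:\|\xi_j\|\ge r_\alpha\}. \tag{A.15}
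$$
The set $O$ consists of $k$ clusters, each of size at most $\epsilon p$. By Lemma A.4(c) and the choices of $A$ and $\epsilon$, each is a singleton or a tight set.

If $p\le\theta^{-3}$, then $|O|\le2k$ by Lemma A.6, and $G_j\le\frac12\log n$ by Lemma A.3(c). If $p>\theta^{-3}$, then $k\ge(1-\theta^{1/4})|O|$ by Lemma A.7 and (A.15), and $G_j\le(2-\beta)\log n$ because $p\le n^{1-\beta}$. In either case,
$$
\sum_{j\in O}G_j\le(2-\beta/2)\,k\log n .
$$

It remains to bound the gain of the giant clusters. By Lemma A.3(b) and (A.15), $N_O\le Cp/\tau^2\le Cn/K^2$. So $N_{D_\alpha}\ge a_0n/4$ for large $K$. Since $V(D_\alpha)=V(\mathcal C_\alpha)-V(O_\alpha)$, (A.4) gives
$$
G(D_\alpha)\le C\,G(\mathcal C_\alpha)+\frac C{K^2}\sum_{j\in O_\alpha}G_j .
$$
Consequently,
$$
\sum_{D\in\mathcal M_\lambda}G(D)\le(1+C/K^2)(2-\beta/2)\,k\log n+C\log\log n .
$$
For a sufficiently large constant $K$, this proves (A.14). ∎

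### A.8 Proof of Corollary 3.6

Condition (A3) holds, and $\Psi_n(d/2)=n^{c(d+2)/2-d/2+o(1)}$. By Theorems 3.3, 3.4(a) and 3.5, it remains to verify (A2).

Since $q$ is uniform, for each $v\in\Sigma^{m-1}$ the matrix $(\pi_{bv,a})_{b,a\in\Sigma}$ is doubly stochastic, with entries at least $r_0$. It fixes constant vectors and maps zero-sum vectors to zero-sum vectors, with norm at most $1-dr_0$ on the latter. Let $P_0$ be the kernel that appends a uniform letter. Splitting each vector $(f(va))_a$ into its constant and zero-sum parts gives, in $L^2(q)$,
$$
\|f\|^2-\|Pf\|^2\ge dr_0\|(P-P_0)f\|^2 .
$$
If $f$ has mean zero, then $P_0^mf=0$, so $P^mf=\sum_{k=0}^{m-1}P_0^{m-1-k}(P-P_0)P^kf$. By the Cauchy–Schwarz inequality and telescoping,
$$
\|P^mf\|^2\le\frac m{dr_0}\big(\|f\|^2-\|P^mf\|^2\big).
$$
Hence $\|P^mf\|^2\le(1+dr_0/m)^{-1}\|f\|^2$, and $t_{\rm mix}=O(m^2\log p)=O(\log^3n)$. ∎

### A.9 Proof of Corollary 3.7

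The group of a history depends only on its last $m_0$ letters, so (A1) holds. Also $t_{\rm mix}\le m+O(1)$, which gives (A2).

Each $q_j$ is an initial probability times the product of the transition probabilities along a path of length $m-m_0$. It depends only on the initial vertex and the edge counts, so it takes $m^{O(1)}$ values. Summing over paths and using the Perron–Frobenius theorem gives
$$
\Psi_n(d/2)\asymp n^{-d/2}\rho^m .
$$
Every path decomposes into cycles and a remainder of bounded length, and an optimal cycle can be repeated. Hence $\min_j\mu_j\asymp ne^{-mh_*}$. This gives (A3) when $c<c_{\rm path}$, and (d) by Markov's inequality.

Keeping only the edges of an optimal simple cycle gives a matrix with spectral radius $e^{dh_*/2}$. The full matrix is irreducible and has further positive entries, so $\rho>e^{dh_*/2}$. This says that $c_{\rm BIC}<c_{\rm path}$. Parts (a)–(c) now follow from Proposition 3.1 and Theorems 3.3, 3.4(a) and 3.5. ∎
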